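# Minimax Rates for Semi-Supervised Conditional Generation in Location Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all classes are translates of one unknown shape, every unlabeled observation is a shifted draw from that shape. We determine how much such an observation is worth. Consider $K\ge2$ classes with unknown bounded shifts, unknown probabilities of at least $2^{-K}$, and a compactly supported shape in a sufficiently large $\beta$-Hölder ball on $\mathbb R^d$. With $n$ labeled and $m\ge n$ unlabeled observations, the minimax total variation risk for the class-conditional distributions has exact order
$$
\min\Big\{\big(n^{1-\frac1{2K-2}}\,m^{\frac1{2K-2}}\big)^{-\frac{\beta}{2\beta+d}},\ m^{-\frac{\beta}{2\beta+d+2K-3}}\Big\}+\sqrt{\ell/n},
$$
where $\ell=\log n$ if $\beta<K$ and $\ell=1$ if $\beta\ge K$. For two classes, the first expression corresponds to an effective sample size of $\sqrt{nm}$. The logarithm persists even when the marginal distribution is known exactly. We also find the exact Wasserstein-1 rate for $d\ne2$, the polynomial dependence on the separation of the shifts, and the exponents for up to four equally likely classes. For five or more equally likely classes we give bounds that do not match.

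*Keywords:* Semi-supervised learning, conditional distribution, location mixture, deconvolution, minimax rate

## 1 Introduction

Conditional generation requires an estimate of the distribution of an object $X$ given its label $Y$. Labels are often scarce, while unlabeled objects are plentiful. The latter reveal only the marginal distribution $P_X$, so their value depends on how the classes are related.

Su, Gao, Zhou and Huang (2026) study this problem through label-augmented conditional diffusion (LACD), in which the classes share a nonparametric component and differ through a finite-dimensional embedding. For $n$ labeled and $m$ unlabeled observations with $\beta$-Hölder densities on $\mathbb R^d$, they obtain the total variation (TV) bound
$$
\widetilde O\big(n^{-1/2}+m^{-\beta/(2\beta+d)}\big).\tag{1}
$$
Their conditions include a lower bound on the densities and a structural consistency assumption, which ties the conditional score error to the marginal score error. Their first example of a shared component is the location family $p(x\mid y)=f(x-\mu_y)$ with equally likely labels. In this example, (1) has a natural reading: the labels estimate the shifts, and the unlabeled data estimate the shape. We ask what the best possible rate is when the common shape is the only link between the classes.

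Three lines of work are close to this question. Location mixtures with an unknown *symmetric* shape have been studied without labels by Bordes, Mottelet and Vandekerkhove (2006), Hunter, Wang and Hettmansperger (2007), and Butucea and Vandekerkhove (2014). Symmetry supplies identifiability there, whereas labels supply it here.

In deconvolution with a fixed, known error law, Hall and Meister (2007) show that a zero of order $r$ in the error characteristic function can force a squared error of order $m^{-1/(2r)}$. Support or moment conditions remove this effect (Delaigle and Meister, 2011; Belomestny and Goldenshluger, 2021). Our error law is the unknown distribution of $\mu_Y$. We find that its zeros govern the uniform rate in spite of compact support.

Finally, Chong and Feng (2026) and Liu, Jiao and Huang (2026) obtain semi-supervised gains in generation from latent representations. Țifrea, Yüce, Sanyal and Yang (2023) show that, for a symmetric mixture of two Gaussians, using both samples cannot improve on the better of the supervised and unsupervised rates. To our knowledge, the rate for a location family with unknown shape has not been determined.

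In this work, we determine it up to constants for compactly supported Hölder shapes and class probabilities of at least $2^{-K}$. Two effects separate the answer from (1). First, nearby classes can cancel in a band of high frequencies, which must then be learned from the labels. This leads to a weighted geometric mean of $n$ and $m$, and to a regime in which the two samples together are polynomially better than either alone. Second, the position of the band is itself uncertain. This costs a logarithm exactly when the smoothness is smaller than the number of classes. The rate (1) is recovered when the shifts are separated by a fixed distance.

Section 2 describes the model and the estimator, Section 3 states the convergence results, and Section 4 discusses open cases. All proofs are in the Supplementary Materials.

## 2 Methodology

### 2.1 Problem Setup and Model Specification

Let $X\in\mathbb R^d$ and $Y\in\{0,\dots,K-1\}$, where $K\ge2$, satisfy
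$$
\mathbb P(Y=y)=a_y,\qquad p(x\mid y)=f(x-\mu_y).
$$
The density $f$ and the parameter $\theta=(a_y,\mu_y)_y$ are unknown. We observe $n$ independent copies of $(X,Y)$ and, independently, $m$ independent copies of $X$. Throughout, $m\ge n\ge3$.

**Assumption 1 (Compact Support).** The density $f$ vanishes outside $[-1,1]^d$, and every $\mu_y$ lies in $[-1,1]^d$.

**Assumption 2 (Smoothness).** We have $\|f\|_{C^\beta(\mathbb R^d)}\le B$, where $\beta>0$ and $B\ge B_0(\beta,d)$.

**Assumption 3 (Class Probabilities).** Every $a_y$ is at least $2^{-K}$.

The Hölder norm bounds the derivatives up to order $\lceil\beta\rceil-1$ and the $(\beta-\lceil\beta\rceil+1)$-Hölder seminorms of the highest ones. The constant $B_0$ is specified in Supplement B and is needed only for lower bounds.

Let $\mathcal M$ be the model defined by Assumptions 1–3. We also consider two submodels:

- $\mathcal M_\Delta$ requires $\|\mu_y-\mu_{y'}\|\ge\Delta$ for $y\ne y'$, where $0<\Delta\le1/(32K)$.
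- $\mathcal M_{\rm bal}$ requires $a_y=1/K$, as in the example of Su et al. (2026).

For $\mathcal M$ and $\mathcal M_{\rm bal}$ we put $\Delta=0$. Define the *order* of the model by
$$
r=\begin{cases}\lfloor K/2\rfloor&\text{for }\mathcal M_{\rm bal}\text{ with }K\le4,\\ K-1&\text{otherwise.}\end{cases}
$$

To construct the estimator, we center $f$, so that $\mu_y=\mathbb E[X\mid Y=y]$. The support of $f$, the shifts and $X$ then lie in $[-2,2]^d$. Let $\Theta$ be the compact set of parameters with shifts in $[-2,2]^d$ that obey the probability and separation constraints of the model.

Write $\widehat\phi(\omega)=\int e^{i\omega\cdot x}\phi(x)\,dx$, and similarly for measures. Let $\nu_\theta$ put mass $a_y$ at $\mu_y$. The marginal density $g$ and the joint density $q_y=a_yf(\cdot-\mu_y)$ satisfy
$$
\widehat g=\widehat f\,\widehat\nu_\theta,\qquad \widehat q_y(\omega)=a_ye^{i\omega\cdot\mu_y}\widehat f(\omega).
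$$
All these transforms are entire functions.

### 2.2 Choosing a Sample at Each Frequency

Split the labeled sample into three nearly equal parts, with empirical measures $\mathbb P_1,\mathbb P_2,\mathbb P_3$. Let $G(z)$ be the average of $e^{iz\cdot X}$ over the unlabeled sample.

For a candidate $\vartheta=(a'_y,\mu'_y)_y\in\Theta$ and $\omega\in\mathbb R^d$, define
$$
D_\vartheta(\omega)=\max_{e,\,\sigma}\ \min_{\zeta\in\mathbb C,\,|\zeta|=\sigma}|\widehat\nu_\vartheta(\omega+\zeta e)|,
$$
where $e$ ranges over real unit vectors and $\sigma$ over $[0,1]$. Choose a maximizer measurably, and let $\operatorname{Av}$ denote the average over the circle $|\zeta|=\sigma$. We estimate $\widehat q_y(\omega)$ by
$$
F_{\vartheta,y}(\omega)=
\begin{cases}
a'_ye^{i\omega\cdot\mu'_y}\operatorname{Av}\dfrac{G(\omega+\zeta e)}{\widehat\nu_\vartheta(\omega+\zeta e)},& mD_\vartheta(\omega)^2\ge n,\\[2mm]
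\mathbb P_2\big[\mathbf 1\{Y=y\}e^{i\omega\cdot X}\big],&\text{otherwise.}
\end{cases}
$$
Avoiding zeros by averaging over complex circles is a classical device for dividing entire functions (Malgrange, 1956). Belomestny and Goldenshluger (2021) also use complex frequencies in deconvolution, and Delaigle and Meister (2008) weight heterogeneous observations frequency by frequency.

### 2.3 Selecting the Shifts

Estimate $a_y$ by $\mathbb P_1\{Y=y\}$ and $\mu_y$ by $\mathbb P_1[X\mathbf 1\{Y=y\}]/(\mathbb P_1\{Y=y\}\vee2^{-K})$. Let $\tilde\theta$ be a point of $\Theta$ nearest to these estimates.

For each $R\ge1$ we define an estimate $H_{R,y}$ of $\widehat q_y$ on $\{\|\omega\|\le R\}$. If $\beta\ge r+1$, put $H_{R,y}=F_{\tilde\theta,y}$.

If $\beta<r+1$, we use penalized hold-out selection (Massart, 2007). Fix a smooth even function $0\le\chi\le1$ that equals one on the unit ball and vanishes outside the ball of radius two. Define
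$$
\widehat k_R=\chi(\cdot/R),\qquad \|\phi\|_R^2=(2\pi)^{-d}\int|\widehat\phi|^2\,\widehat k_R .
$$
Let $\phi_\vartheta$ minimize $\int|\widehat\phi-F_{\vartheta,y}|^2\,\widehat k_R$ over the weakly compact convex set of functions $0\le\phi\le B$ supported in $[-2,2]^d$.

Let $\mathcal N$ be a maximal $\eta_R$-separated subset of $\Theta$, where $\eta_R=n^{-1/2}R^{-K}$, and put
$$
\tau_\vartheta=\{K(d+1)+1\}\log\big(2+\|\vartheta-\tilde\theta\|/\eta_R\big).
$$
For a sufficiently large constant $C_1$, choose $\check\vartheta\in\mathcal N$ to minimize
$$
\|\phi_\vartheta\|_R^2-2\,\mathbb P_3\big[\mathbf 1\{Y=y\}(k_R*\phi_\vartheta)(X)\big]+C_1\tau_\vartheta/n.\tag{2}
$$
Set $H_{R,y}=\widehat\phi_{\check\vartheta}$.

For TV we use a single value of $R$. For the Wasserstein-1 distance $W_1$ we use one value on each dyadic annulus. In both cases we finish by projecting onto the model, which gives a conditional distribution from which to generate. Supplement A.5 specifies these choices.

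## 3 Convergence Analysis

**Notations and Metrics.** Constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $K,d,\beta,B$. In particular, they do not depend on $\Delta$. Write $\mathsf d_0=\mathrm{TV}$ and $\mathsf d_1=W_1$. The minimax risk over a model $\mathcal P$ is
$$
\mathcal R_s(\mathcal P)=\inf_{\widetilde P}\ \sup_{P\in\mathcal P}\ \mathbb E\sum_ya_y\,\mathsf d_s\big(P_{X|Y=y},\widetilde P_y\big),\qquad s\in\{0,1\}.
$$
For $R\ge1$, define
$$
\varrho(R)=\max\big\{(n/m)^{1/(2r)},\,R^{-1},\,\Delta\big\},\qquad V(R)=\frac{R^d}{m\,\varrho(R)^{2r-1}}.
$$
The equation $V(R)=R^{-2\beta}$ has the unique solution
$$
R_{r,\Delta}=\max\Big\{\big(n^{1-\frac1{2r}}m^{\frac1{2r}}\big)^{\frac1{2\beta+d}},\ m^{\frac1{2\beta+d+2r-1}},\ \big(m\Delta^{2r-1}\big)^{\frac1{2\beta+d}}\Big\}.\tag{3}
$$
Finally, put $\ell_r(t)=1$ if $\beta\ge r+1$, and $\ell_r(t)=\log(2t)$ otherwise.

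### 3.1 Error Decomposition

The following four lemmas hold in each of the three models, with its order $r$. The first limits the set of frequencies at which the classes cancel.

**Lemma 3.1.** *For $\vartheta\in\Theta$, a unit vector $e$, and $R,\epsilon>0$,*
$$
\operatorname{Leb}\{t\in[0,R]:|\widehat\nu_\vartheta(te)|\le\epsilon\}\lesssim R\,\epsilon^{1/r}.
$$

The second shows what is gained by moving to a complex circle.

**Lemma 3.2.** *For $\vartheta\in\Theta$ and $\omega\in\mathbb R^d$,*
$$
D_\vartheta(\omega)\gtrsim\max\big\{|\widehat\nu_\vartheta(\omega)|,\ (1+\|\omega\|)^{-r},\ \Delta^r\big\}.
$$

The error of a fixed candidate splits into a variance term and a bias term caused by the wrong parameter.

**Lemma 3.3.** *Let $\Lambda(R)=1$ if $\beta\ge r+1$, and $\Lambda(R)=R^{2r+2}$ otherwise. For fixed $\vartheta\in\Theta$ and $R\ge1$,*
$$
\mathbb E\int_{\|\omega\|\le2R}|F_{\vartheta,y}-\widehat q_y|^2\lesssim V(R)+\Lambda(R)\|\vartheta-\theta\|^2 .
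$$

Selection replaces the polynomial factor $\Lambda(R)$ by a logarithm.

**Lemma 3.4.** *For $R\ge1$,*
$$
\mathbb E\int_{\|\omega\|\le R}|H_{R,y}-\widehat q_y|^2\lesssim V(R)+\ell_r(R)/n .
$$

### 3.2 Lower Bounds

The first lower bound uses hypotheses with identical marginals, so no amount of unlabeled data affects it.

**Lemma 3.5.** *The following hold even if the estimator is given $P_X$.*

(i) *In each of the three models, $\mathcal R_s\gtrsim n^{-1/2}$ for $s=0,1$.*

(ii) *If $\beta<K$, then $\mathcal R_0(\mathcal M)\gtrsim\sqrt{(\log n)/n}$. When $K=2$, the same holds for $\mathcal M_{\rm bal}$.*

The second uses a fixed parameter $\theta$ and perturbations of $f$ that almost cancel in the mixture.

**Lemma 3.6.** *Let $\underline r=\lfloor(K-1)/2\rfloor$ for $\mathcal M_{\rm bal}$ with $K\ge5$, and $\underline r=r$ otherwise. In each of the three models, $\mathcal R_s\gtrsim R_{\underline r,\Delta}^{-\beta-s}$ for $s=0,1$.*

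### 3.3 Minimax Rates

**Theorem 3.1.** *Under Assumptions 1–3, for all $m\ge n\ge3$ and $d\ge1$,*
$$
\mathcal R_0(\mathcal M)\asymp R_{K-1,0}^{-\beta}+
\begin{cases}\sqrt{(\log n)/n},&\beta<K,\\ n^{-1/2},&\beta\ge K.\end{cases}
$$
*If $d\neq2$, then*
$$
\mathcal R_1(\mathcal M)\asymp R_{K-1,0}^{-\beta-1}+n^{-1/2}.
$$
*If $d=2$, then $n^{-1/2}\lesssim\mathcal R_1(\mathcal M)\lesssim n^{-1/2}\{1+(n/m)^{1/(2K-2)}\log n\}^{1/2}$.*

**Theorem 3.2 (Separated shifts).** *Uniformly in $0<\Delta\le1/(32K)$,*
$$
R_{K-1,\Delta}^{-\beta}+n^{-1/2}\lesssim\mathcal R_0(\mathcal M_\Delta)\lesssim R_{K-1,\Delta}^{-\beta}+\sqrt{\ell_{K-1}(n)/n}.
$$
*If $d\ne2$, then $\mathcal R_1(\mathcal M_\Delta)\asymp R_{K-1,\Delta}^{-\beta-1}+n^{-1/2}$.*

**Theorem 3.3 (Equally likely classes).** *Let $\underline r=r=\lfloor K/2\rfloor$ if $K\le4$. Let $\underline r=\lfloor(K-1)/2\rfloor$ and $r=K-1$ if $K\ge5$. Then*
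$$
R_{\underline r,0}^{-\beta}+n^{-1/2}\lesssim\mathcal R_0(\mathcal M_{\rm bal})\lesssim R_{r,0}^{-\beta}+\sqrt{\ell_r(n)/n},
$$
*and, if $d\ne2$,*
$$
R_{\underline r,0}^{-\beta-1}+n^{-1/2}\lesssim\mathcal R_1(\mathcal M_{\rm bal})\lesssim R_{r,0}^{-\beta-1}+n^{-1/2}.
$$
*For $K=2$, all of Theorem 3.1 holds with $\mathcal M_{\rm bal}$ in place of $\mathcal M$.*

Table 1 displays the regimes of Theorem 3.1.

| Range of $\gamma$, where $m=n^\gamma$ | Minimax TV rate |
|---|---|
| $1\le\gamma\le1+\frac{2K-2}{2\beta+d-1}$ | $\{n\,(m/n)^{1/(2K-2)}\}^{-\beta/(2\beta+d)}$ |
| $1+\frac{2K-2}{2\beta+d-1}\le\gamma\le1+\frac{d+2K-3}{2\beta}$ | $m^{-\beta/(2\beta+d+2K-3)}$ |
| $\gamma\ge1+\frac{d+2K-3}{2\beta}$ | $n^{-1/2}$ |

*Table 1: Rates over $\mathcal M$, omitting the logarithm. The middle range is a single point when $d=1$.*

In the interior of the first range, both samples are essential. Labeled data alone cannot beat $n^{-\beta/(2\beta+d)}$, by Theorem 3.1 with $m=n$. Unlabeled data alone cannot beat $m^{-\beta/(2\beta+d+2K-3)}$ even with $\theta$ known, by the proof of Lemma 3.6 with $n=0$. The joint rate is polynomially faster than both, in contrast with the Gaussian result of Țifrea et al. (2023).

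For fixed $\Delta$, we have $R_{K-1,\Delta}\asymp m^{1/(2\beta+d)}$, with constants now depending on $\Delta$. Theorem 3.2 then gives (1) without any assumption on score errors.

Without separation, no estimator satisfies (1) uniformly, for any $K\ge2$, even with equally likely classes. At $m=n^{1+d/(2\beta)}$, for instance, (1) is $\widetilde O(n^{-1/2})$, and the lower bound of Theorem 3.3 is polynomially larger. This does not contradict Su et al. (2026), whose additional assumptions we do not impose.

## 4 Conclusion

A common shape makes unlabeled data useful, but the worst-case gain shrinks with the number of classes. In the first regime of Table 1, doubling the effective sample size by unlabeled data alone requires $4^{K-1}$ times as many unlabeled observations.

Several questions remain open. For $K\ge5$ equally likely classes, the exponent is bracketed but not determined. The cases $K=3,4$ show that balance does change it. For $\beta<r+1$, the TV bounds in $\mathcal M_\Delta$, and in $\mathcal M_{\rm bal}$ with $K\ge3$, leave a factor $\sqrt{\log n}$ in the parametric term. A gap of at most the same size remains for $W_1$ when $d=2$. Our lower bounds apply to every method, including LACD. Our estimator is a Fourier procedure that knows $\beta$ and $B$, and we do not know whether a trained score network attains the same rates.

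## Supplementary Materials

### A Upper Bounds

#### A.1 Proof of Lemma 3.1

We use the Turán–Nazarov inequality (Nazarov, 1993). If $p(t)=\sum_{k=1}^Kc_ke^{i\lambda_kt}$ has real frequencies and $E$ is a subset of positive measure of an interval $I$, then
$$
\sup_I|p|\le(C|I|/|E|)^{K-1}\sup_E|p|,
$$
with $C$ absolute. Since $\widehat\nu_\vartheta(0)=1$, this proves the lemma for $r=K-1$.

It remains to treat equal weights with $K=3,4$, where we may assume that $\epsilon$ is small. Let $J$ be an arc of $\mathbb R/2\pi\mathbb Z$ at distance at least one from zero. For every real $\lambda$,
$$
\operatorname{Leb}\{t\in[0,R]:\lambda t\in J\}\lesssim R|J|.\tag{4}
$$
Indeed, the set is empty unless $|\lambda|R\ge1$, in which case $[0,R]$ meets $O(|\lambda|R)$ periods.

Put $z_y=e^{ite\cdot\mu'_y}$ and $S=\sum_yz_y$, and suppose $|S|\le K\epsilon$.

If $K=3$, then $\big||z_0+z_1|-1\big|\le3\epsilon$. The argument of $z_1/z_0$ is therefore within $O(\epsilon)$ of $\pm2\pi/3$, and (4) applies.

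If $K=4$, then
$$
(z_0+z_1)(z_0+z_2)(z_0+z_3)=z_0^2S+z_0z_1z_2z_3\overline S=O(\epsilon).
$$
The three factors sum to $2z_0+S$, so one has modulus at least $1/3$. Another is therefore $O(\sqrt\epsilon)$. Thus some $z_y/z_0$ has argument within $O(\sqrt\epsilon)$ of $\pi$, and (4) applies again. ∎

#### A.2 Proof of Lemma 3.2

Taking $\sigma=0$ gives $D_\vartheta\ge|\widehat\nu_\vartheta|$. Now fix a unit vector $e$ and put
$$
p(\zeta)=\widehat\nu_\vartheta(\omega+\zeta e),\qquad\lambda_y=e\cdot\mu'_y,\qquad A=\max_{0\le j<K}|p^{(j)}(0)|.
$$
We claim that $D_\vartheta(\omega)\gtrsim A$, and may assume $A>0$.

The function $p$ solves $\prod_y(\partial-i\lambda_y)p=0$, a monic differential equation with bounded coefficients. Hence $|p|+|p^{(K)}|\lesssim A$ on the unit disc. Its Taylor polynomial $T$ of order $K-1$ satisfies $|p-T|\le CA|\zeta|^K$ there.

Write $T(\zeta)=t_0\prod_l(\zeta-z_l)$, with at most $K-1$ factors. Then $A\lesssim|t_0|\prod_l(1+|z_l|)$. For $\eta\in(0,1]$, there is $\sigma\in[0,\eta]$ at distance at least $\eta/(2K)$ from every $|z_l|$, since the excluded set has length less than $\eta$. On $|\zeta|=\sigma$,
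$$
1+|z_l|\le2+|\zeta-z_l|\le5K|\zeta-z_l|/\eta .
$$
Thus $|p(\zeta)|\ge A(c\eta^{K-1}-C\eta^K)$ on this circle. A small constant $\eta$ proves the claim.

First choose $e$ with $\omega=\|\omega\|e$. Lemma 3.1 with $R=1+\|\omega\|$ gives $\sup_{[0,1]}|p|\gtrsim(1+\|\omega\|)^{-r}$, so $A\gtrsim(1+\|\omega\|)^{-r}$.

If $\Delta>0$, choose instead $e$ with $|\lambda_0-\lambda_y|\gtrsim\Delta$ for all $y\ge1$. A uniformly random direction has this property with positive probability. Applying $\prod_{y\ge1}(\partial-i\lambda_y)$ to $p$ at zero gives
$$
A\gtrsim a'_0\prod_{y\ge1}|\lambda_0-\lambda_y|\gtrsim\Delta^{K-1}.\qquad∎
$$

#### A.3 Proof of Lemma 3.3

*Variance.* In its first branch, $F_{\vartheta,y}(\omega)$ averages $m$ independent variables bounded by $C/D_\vartheta(\omega)$. In its second branch, its variance is $O(1/n)$. By Lemma 3.2, for $\|\omega\|\le2R$,
$$
\operatorname{Var}F_{\vartheta,y}(\omega)\lesssim\frac1{n\vee mD_\vartheta(\omega)^2}\lesssim\frac1{m\,(|\widehat\nu_\vartheta(\omega)|\vee\epsilon)^2},\qquad\epsilon=\varrho(R)^r .
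$$
Lemma 3.1 and polar coordinates show that $\{\|\omega\|\le2R:|\widehat\nu_\vartheta(\omega)|\le u\}$ has volume $O(R^du^{1/r})$. The integrated variance is therefore at most a constant times
$$
\frac{R^d}m\int_\epsilon^\infty u^{1/r-3}\,du\asymp\frac{R^d}{m}\,\epsilon^{1/r-2}=V(R).
$$

*Bias.* The second branch is unbiased. In the first, $\mathbb EG=\widehat f\,\widehat\nu_\theta$, and the mean value property gives $\operatorname{Av}\widehat f(\omega+\zeta e)=\widehat f(\omega)$. The bias equals
$$
a'_ye^{i\omega\cdot\mu'_y}\operatorname{Av}\Big[\widehat f\,\frac{\widehat\nu_\theta-\widehat\nu_\vartheta}{\widehat\nu_\vartheta}\Big](\omega+\zeta e)+\big(a'_ye^{i\omega\cdot\mu'_y}-a_ye^{i\omega\cdot\mu_y}\big)\widehat f(\omega).
$$
On the circle, $|\widehat\nu_\theta-\widehat\nu_\vartheta|\lesssim(1+\|\omega\|)\|\vartheta-\theta\|$. By Lemma 3.2, the bias is bounded by a constant times
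$$
\|\vartheta-\theta\|\,(1+\|\omega\|)^{r+1}f^*(\omega),\qquad f^*(\omega)=\sup_{z\in\mathbb C^d,\,\|z\|\le1}|\widehat f(\omega+z)|.
$$

Let $\chi_0$ be a fixed smooth cutoff equal to one on $[-2,2]^d$. Then $\widehat f(\cdot+z)$ is the transform of the product of $f$ and $\chi_0(x)e^{iz\cdot x}$. It follows that $f^*\lesssim|\widehat f|*(1+\|\cdot\|)^{-d-K-1}$. Young's inequality and $1+\|\omega\|\le(1+\|\xi\|)(1+\|\omega-\xi\|)$ give
$$
\|(1+\|\cdot\|)^kf^*\|_2\lesssim\|f\|_{H^k},\qquad0\le k\le K,
$$
where $H^k$ is the $L^2$ Sobolev space. If $\beta\ge r+1$, use $k=r+1$, for which $\|f\|_{H^k}\lesssim1$. Otherwise use $k=0$. ∎

#### A.4 Proof of Lemma 3.4

The initial estimates in Section 2.3 are Lipschitz functions of bounded empirical averages. Moving to a nearest point of $\Theta$ at most doubles their error. Hence $\mathbb E\|\tilde\theta-\theta\|^2\lesssim1/n$. For $\beta\ge r+1$, the result follows from Lemma 3.3 conditionally on $\mathbb P_1$.

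Suppose $\beta<r+1$, and condition on all data outside the third part. Let
$$
T_\vartheta=\mathbf 1\{Y=y\}\,\{k_R*(\phi_\vartheta-q_y)\}(X).
$$
Up to a term that does not depend on $\vartheta$, criterion (2) equals
$$
\|\phi_\vartheta-q_y\|_R^2-2(\mathbb P_3-P)T_\vartheta+C_1\tau_\vartheta/n .
$$
We have $|T_\vartheta|\le B\|k_1\|_1$ and $PT_\vartheta^2\le B\|\phi_\vartheta-q_y\|_R^2$. A volume comparison in $\mathbb R^{K(d+1)}$ gives $\sum_{\mathcal N}e^{-\tau_\vartheta}\lesssim1$.

By Bernstein's inequality, with probability at least $1-Ce^{-t}$, every $\vartheta\in\mathcal N$ satisfies
$$
2|(\mathbb P_3-P)T_\vartheta|\le\tfrac12\|\phi_\vartheta-q_y\|_R^2+C_1(\tau_\vartheta+t)/n .
$$
Fix $\vartheta_*\in\mathcal N$ within $\eta_R$ of $\theta$. Comparing the criteria at $\check\vartheta$ and $\vartheta_*$, and integrating in $t$, gives
$$
\mathbb E\|\phi_{\check\vartheta}-q_y\|_R^2\lesssim\mathbb E\|\phi_{\vartheta_*}-q_y\|_R^2+(1+\mathbb E\tau_{\vartheta_*})/n .
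$$
Projection onto a convex set containing $q_y$ does not increase the distance to $q_y$. Lemma 3.3 therefore bounds the first term by $C\{V(R)+1/n\}$. Jensen's inequality gives $\mathbb E\tau_{\vartheta_*}\lesssim\log(2R)$. ∎

#### A.5 Upper Bounds in Theorems 3.1–3.3

Given estimates $H_y$ of $\widehat q_y$ on $\mathbb R^d$, put
$$
\mathcal E_s(q)=\Big\{\sum_y\int(1+\|\omega\|)^{-2s}|H_y-\widehat q_y|^2\,d\omega\Big\}^{1/2}.
$$
Choose a member $q'$ of the model that minimizes $\mathcal E_s$ up to $1/n$, and output its conditional densities $p'_y$. The triangle inequality gives $\sum_y\|q_y-q'_y\|_{H^{-s}}\lesssim\mathcal E_s(q)+1/n$.

Let $\varphi$ be bounded by one if $s=0$, or 1-Lipschitz if $s=1$. Subtract a constant so that $\int\varphi p'_y=0$. Then $\|\chi_0\varphi\|_{H^s}\lesssim1$, and
$$
a_y\int\varphi\,\{p(\cdot\mid y)-p'_y\}=\int\chi_0\varphi\,(q_y-q'_y)\lesssim\|q_y-q'_y\|_{H^{-s}}.
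$$
By duality, the loss is $O(\mathcal E_s(q)+1/n)$. We also use the standard bound $\int_{\|\omega\|>R}|\widehat f|^2\lesssim R^{-2\beta}$ for compactly supported Hölder functions.

*TV.* Take $R=R_{r,\Delta}\wedge n^{1/(2\beta)}$ and $H_y=H_{R,y}\mathbf 1\{\|\omega\|\le R\}$. Since $V$ is increasing, Lemma 3.4 gives
$$
\mathbb E\mathcal E_0(q)^2\lesssim V(R)+\ell_r(R)/n+R^{-2\beta}\lesssim R_{r,\Delta}^{-2\beta}+\ell_r(n)/n .
$$

*Wasserstein-1.* Take $H_y=H_{1,y}$ on the unit ball, $H_y=H_{2^j,y}$ on $2^{j-1}<\|\omega\|\le2^j$ for $1\le j\le J$, and $H_y=0$ elsewhere. Since $\sum_j4^{-j}\ell_r(2^j)\lesssim1$,
$$
\mathbb E\mathcal E_1(q)^2\lesssim\sum_{j=0}^J4^{-j}V(2^j)+n^{-1}+2^{-J(2\beta+2)}.
$$
For $d\ge3$, take $J=\lfloor\log_2R_{r,\Delta}\rfloor$. The ratio $V(t)/t^d$ is nondecreasing, so the sum is $O(R_{r,\Delta}^{-2\beta-2})$.

For $d\le2$, take $J=\lfloor\log_2n\rfloor$ and use $V(t)\le t^d(n/m)^{1/(2r)}/n$. The sum is $O(1/n)$ for $d=1$, and $O\{(n/m)^{1/(2r)}(\log n)/n\}$ for $d=2$. ∎

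### B Lower Bounds

The lower bounds in Theorems 3.1–3.3 follow directly from Lemmas 3.5 and 3.6. We use the methods of Le Cam, Fano and Assouad (Tsybakov, 2009, Chapter 2). In this part, $f$ need not be centered.

Fix a smooth even function $b$ that is positive on $(-\frac12,\frac12)$ and zero elsewhere. Let $h$ be the density proportional to $\prod_ib(4x_i/7)^2$, and set $B_0=\|h\|_{C^\beta}+1$. The density $h$ is supported in $[-\frac78,\frac78]^d$ and bounded below on $[-\frac34,\frac34]^d$.

Since $\sqrt h$ is Lipschitz, Minkowski's inequality gives, for random vectors with $\|U-U'\|\le t$,
$$
\sup_x\Big|\sqrt{\mathbb Eh(x-U)}-\sqrt{\mathbb Eh(x-U')}\Big|\lesssim t.\tag{5}
$$
All shifts below lie on the first coordinate axis, which we identify with $\mathbb R$.

#### B.1 Proof of Lemma 3.5(i)

Let $\nu$ have equal weights and atoms $\mu_y=y\Delta$. Obtain $\nu'$ by moving $\mu_0$ to $-t$, where $t=cn^{-1/2}$. Compare the shape $h*\nu'$ with mixing measure $\nu$ to the shape $h*\nu$ with mixing measure $\nu'$.

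Both hypotheses belong to the model and have marginal $h*\nu*\nu'$. The means of class 1 differ by $t/K$, so its two distributions are at distance $\gtrsim t$ in both metrics. By (5), the squared Hellinger distance for one labeled observation is $O(t^2)$. Le Cam's method with small $c$ completes the proof. ∎

#### B.2 Proof of Lemma 3.5(ii)

By part (i), we may assume that $n$ is large. We construct polynomially many hypotheses with exactly the same marginal. Each has a different oscillation in its shape.

Here $r=K-1$. Set
$$
\eta=\frac{K-\beta}{2(K+\beta)},\qquad\alpha=\frac\eta{12K},\qquad R=n^{1/(K+\beta)},\qquad M=\lfloor n^\alpha\rfloor,\qquad w=M^{12}.
$$
Then
$$
R^\beta=n^{1/2-\eta},\qquad R^K=n^{1/2+\eta},\qquad w^K\le n^\eta,\qquad w\le R^{1/2}.\tag{6}
$$

*Step 1: the mixing measures.* Put $\delta=\pi/R$ and $\lambda=w\delta$, so that $\lambda\to0$. Define the class probabilities by
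$$
\sum_{y=0}^ra_yz^y=A(z)=\frac{(1+z)(1+\lambda+z)^{r-1}}{Z},\qquad Z=2(2+\lambda)^{r-1}.
$$
They converge to $2^{-r}\binom ry$, so Assumption 3 holds. For $K=2$ they equal $1/2$.

Let $\kappa=\delta\lambda^{r-1}/Z\asymp w^{r-1}R^{-r}$. For $1\le k\le M$, let $\nu_k$ put mass $a_y$ at $y\delta$ for $y\ge1$, and mass $a_0$ at
$$
s_k=2\pi k\kappa/(a_0R).
$$
By (6),
$$
Ms_M\lesssim M^2w^{r-1}R^{-K}\le n^{-1/2},\qquad Rs_M\lesssim M/R.\tag{7}
$$

Define $N_k(u)=i\,\widehat\nu_k(R+u)/\kappa$. We have
$$
\widehat\nu_k(R+u)=A(-e^{i\delta u})+a_0\big(e^{is_k(R+u)}-1\big).
$$
For complex $|u|\le2M^3$, the first term is $-i\kappa u\{1+O(|u|/w)\}$. The second is $2\pi ik\kappa\{1+O(M^3/R)\}$. Hence
$$
N_k(u)=u-2\pi k+O(M^{-6}),\qquad|u|\le2M^3.\tag{8}
$$

*Step 2: functions with a common convolution.* Let $L=(\lceil2/\alpha\rceil+1)M$ and define
$$
\Psi_j^0(u)=\frac{2\sin(u/2)}{u-2\pi j}\Big\{\frac{\sin(u/M^2)}{u/M^2}\Big\}^L,\qquad
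\Psi_j(u)=\Psi^0_j(u)\prod_{k\ne j}\frac{N_k(u)}{u-2\pi k}.
$$
The zeros of $\sin(u/2)$ cancel all the poles. These functions are therefore entire and square integrable on $\mathbb R$, with exponential type at most $\frac12+L/M^2+Mr\delta\le\frac58$. By the Paley–Wiener theorem, they are the transforms of functions $\psi_j^0,\psi_j$ supported in $[-\frac58,\frac58]$. By construction,
$$
\Psi_jN_j\ \text{ does not depend on }j.\tag{9}
$$

We estimate them on the line $u=t+i$. There $|u-2\pi k|\ge1$ and
$$
|\Psi^0_j(u)|\lesssim1\wedge(M^2/|t|)^L,\qquad|N_k(u)|\le1/\kappa\le n\le M^{2/\alpha}.
$$
For $|t|\le M^3$, (8) gives $|\Psi_j-\Psi_j^0|\lesssim M^{-5}$. For $|t|>M^3$, the choice of $L$ gives
$$
|\Psi_j|+|\Psi_j^0|\lesssim M^{-M}(M^3/|t|)^L .
$$
Fourier inversion along this line yields
$$
\|\psi_j-\psi_j^0\|_\infty\lesssim M^{-2},\qquad\|\psi_j^{(l)}\|_\infty\lesssim M^{3l+3}\quad(1\le l\le K+1).\tag{10}
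$$

Let $S$ be a sum of $L$ independent uniform variables on $[-M^{-2},M^{-2}]$. Then
$$
\psi^0_j(x)=(-1)^j\,\mathbb E\big[e^{-2\pi ij(x-S)}\mathbf 1\{|x-S|\le\tfrac12\}\big].
$$
Here $|S|\le L/M^2\to0$ and $M\,\mathbb E|S|\le\sqrt L/M\to0$. Thus $|\psi_j^0|\le1$, and $\psi_j^0(x)=(-1)^je^{-2\pi ijx}+o(1)$ uniformly in $j$ and in $|x|\le\frac12-L/M^2$.

Define
$$
v_j(x)=R^{-1}\frac d{dx}\operatorname{Re}\{e^{-iRx}\psi_j(x)\}.
$$
These functions have four properties.

- Each integrates to zero.
- By (9), $v_j*\nu_j$ does not depend on $j$.
- By (6) and (10), $\|v_j^{(l)}\|_\infty\lesssim R^l$ for $0\le l\le K$. Hence $\|v_j\|_{C^\beta}\lesssim R^\beta$.
- For $j\ne k$, $\|v_j-v_k\|_1\gtrsim1$.

For the last property, note that $v_j(x)=(-1)^{j+1}\sin\{(R+2\pi j)x\}+o(1)$ on $|x|\le\frac12-L/M^2$. These sines are bounded, and their inner products on $[-\frac12,\frac12]$ equal $\frac12\mathbf 1\{j=k\}+O(1/R)$.

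*Step 3: the hypotheses.* Let $\varepsilon=c_0\sqrt{(\log n)/n}$. Let $h_j$ be the convolution of $h$ with all the $\nu_k$, $k\ne j$. Hypothesis $P_j$ has mixing measure $\nu_j$ and shape
$$
f_j(x)=h_j(x)+\varepsilon\,v_j(x_1)\prod_{i\ge2}b(x_i).
$$
Since $Mr\delta\to0$, the density $h_j$ is supported in $[-1,1]^d$ and bounded below on $[-\frac58,\frac58]^d$. Also $\varepsilon R^\beta\to0$ by (6). Hence $P_j\in\mathcal M$. The marginal $f_j*\nu_j$ is the same for all $j$.

Let $\bar p_y$ be the class densities obtained by setting $\varepsilon$ and all the $s_k$ to zero. They do not depend on $j$. Restoring the $s_k$ moves the total random shift by at most $Ms_M$. By (5) and (7), the class densities $p_{j,y}$ satisfy, for large $n$ and $j\ne k$,
$$
\|\sqrt{p_{j,y}}-\sqrt{\bar p_y}\|_\infty\lesssim\varepsilon,\qquad
\|p_{j,1}-p_{k,1}\|_1\ge c\varepsilon-Cn^{-1/2}\gtrsim\varepsilon .
$$
The implied constants do not depend on $c_0$.

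Let $Q$ have class probabilities $a_y$ and class densities $(1-\varepsilon^2)\bar p_y+4^{-d}\varepsilon^2$ on $[-2,2]^d$. These differ from $p_{j,y}$ by $O(\varepsilon\sqrt{\bar p_y}+\varepsilon^2)$. Therefore $\mathrm{KL}(P_j\,\|\,Q)\le\chi^2(P_j\,\|\,Q)\lesssim\varepsilon^2$.

The marginal carries no information about a uniformly chosen index $j$. The mutual information between $j$ and the data is thus at most $Cn\varepsilon^2=Cc_0^2\log n$, which is below $\frac14\log M$ for small $c_0$. Fano's inequality gives risk $\gtrsim\varepsilon$. ∎

#### B.3 Proof of Lemma 3.6

In this proof, write $r$ for $\underline r$, and put $R=R_{r,\Delta}$ and $\varrho=\varrho(R)$. Then
$$
n\le m\varrho^{2r},\qquad m\varrho^{2r-1}=R^{2\beta+d}.\tag{11}
$$
If $R$ is bounded, so is $n$, and Lemma 3.5(i) suffices. We therefore assume that $R$ is large.

*Step 1: reduction.* Suppose that $\nu$ is an admissible mixing measure with atoms in $[-\frac1{16},\frac1{16}]$. Suppose also that there are $J\asymp\varrho R^d$ smooth functions $v_j$, with integral zero and nonoverlapping supports in $[-\frac12,\frac12]^d$, such that
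$$
\|\partial^\gamma v_j\|_\infty\lesssim R^{|\gamma|}\ \ (|\gamma|\le\lceil\beta\rceil),\qquad\|v_j\|_2^2\asymp\frac1{\varrho R^d},\qquad\|v_j*\nu\|_2\lesssim\varrho^r\|v_j\|_2 .\tag{12}
$$
For $\xi\in\{\pm1\}^J$ and small $c$, the function $f_\xi=h+cR^{-\beta}\sum_j\xi_jv_j$ is an admissible shape with $f_\xi\ge h/2$.

When one sign is changed, the class densities and the marginal are bounded below wherever they change. By (11) and (12), the Kullback–Leibler divergence between the two laws of the full data is at most a constant times
$$
c^2R^{-2\beta}\,\frac{n+m\varrho^{2r}}{\varrho R^d}\le2c^2 .
$$

Every signed sum of the $v_j$ is bounded by $C$ and is $CR$-Lipschitz. Hence
$$
\mathsf d_s(\widetilde P_0,P_{X|Y=0})\gtrsim R^{-s}\sum_j\Big|\int v_j(x-\mu_0)\,d(\widetilde P_0-P_{X|Y=0})\Big| .
$$
The $j$th integral against $P_{X|Y=0}$ depends only on $\xi_j$, and its two values differ by $2cR^{-\beta}\|v_j\|_2^2$. Assouad's lemma gives risk $\gtrsim R^{-\beta-s}$. It remains to construct $\nu$ and the $v_j$.

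*Step 2: the models $\mathcal M$ and $\mathcal M_\Delta$.* Put
$$
l=1\vee\lceil\Delta R\rceil,\qquad\delta=l/R,\qquad a_y=2^{-r}\tbinom ry,\qquad\mu_y=y\delta .
$$
Then $\Delta\le\delta\le2\varrho$, and $r\delta\le1/16$ for $R\ge32K$. Let $T=\lceil1/(4\varrho)\rceil$, so that $T\asymp1/\varrho$ and $Tl\le R$.

Place a grid of $\lfloor R\rfloor^d$ cubes of side $1/R$ in $[-\frac12,\frac12]^d$. From each row in the first coordinate direction, take $\lfloor R/(Tl)\rfloor$ disjoint blocks of $Tl$ consecutive cubes. Split each block into $l$ progressions of $T$ cubes with step $\delta$. This gives $J\asymp\varrho R^d$ progressions.

Fix a nonzero smooth function $\phi$ with integral zero, supported in $[-\frac12,\frac12]^d$. If the first cube of progression $j$ has center $x^{(j)}$, define
$$
v_j(x)=\sum_{k\in\mathbb Z}(-1)^kc_k\,\phi\big(R(x-x^{(j)}-k\delta e_1)\big),\qquad c_k=b\Big(\frac{k+1/2}T-\frac12\Big).
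$$
Only $c_0,\dots,c_{T-1}$ are nonzero, and $\sum_kc_k^2\asymp T$. Convolution with $\nu$ replaces $(c_k)$ by $2^{-r}$ times its $r$th backward difference. This difference is $O(T^{-r})$ and has at most $T+r$ nonzero terms. Hence (12) holds.

*Step 3: the model $\mathcal M_{\rm bal}$.* Suppose that real numbers $u_0,\dots,u_{K-1}$, depending only on $K$, satisfy
$$
\sum_yu_y^je^{iu_y}=0,\qquad0\le j<r.\tag{13}
$$
Take $\mu_y=u_y/R$ and
$$
v(x)=b(\varrho Rx_1)\sin(Rx_1)\prod_{i\ge2}b(Rx_i).
$$
This function is odd in $x_1$, and $\|v\|_2^2\asymp1/(\varrho R^d)$. Since $\varrho R\ge1$, we can place $J\asymp\varrho R^d$ nonoverlapping translates of it in $[-\frac12,\frac12]^d$.

In $v*\nu$, expand $b(\varrho Rx_1-\varrho u_y)$ in powers of $\varrho u_y$. By (13), all terms of degree less than $r$ cancel. Thus $|v*\nu|\lesssim\varrho^r$, and its support has volume $O(1/(\varrho R^d))$. This proves (12).

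*Step 4: solving (13).* For $K=2$, take $u=(0,\pi)$. For $K=4$, take $u=(0,\pi,3\pi,4\pi)$. In all other cases, $K\ge2r+1$.

Let $\varphi_y=2\pi y/K$ and $x_y^0=\cos\varphi_y$, and let $\mathsf T_j$ be the Chebyshev polynomials. For $x,t\in\mathbb R^K$, define
$$
\Gamma(x,t)=\Big(\sum_ye^{i(r\varphi_y+t_y)}\,\mathsf T_j(x_y)\Big)_{0\le j<r}\in\mathbb C^r .
$$
Since $\mathsf T_j(x^0_y)=\cos j\varphi_y$ and $1\le r\pm j<K$, we have $\Gamma(x^0,0)=0$. The derivative in $t$ at this point is
$$
t\longmapsto\tfrac i2\big(\hat t_{r-j}+\hat t_{r+j}\big)_{0\le j<r},\qquad\hat t_k=\sum_yt_ye^{ik\varphi_y}.
$$

This map is onto $\mathbb C^r$. Indeed, for real $t$ we may prescribe $\hat t_1,\dots,\hat t_r$ freely, put $\hat t_{K-k}=\overline{\hat t_k}$ for $1\le k\le r$, and set all other coefficients to zero. Coordinate $j=0$ is $i\hat t_r$. For $j\ge1$, the term $\hat t_{r+j}$ is either zero or the conjugate of some $\hat t_k$ with $r-j<k\le r$. We can therefore solve successively for $\hat t_r,\dots,\hat t_1$.

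For an integer $N$, put
$$
u_y(t)=2\pi\lfloor Nx_y^0\rfloor+r\varphi_y+t_y .
$$
As $N\to\infty$, the maps $t\mapsto\Gamma(u(t)/(2\pi N),t)$ converge to $\Gamma(x^0,\cdot)$ in $C^1$ on the unit ball. A zero with surjective derivative persists under small $C^1$ perturbations. So, for some fixed large $N$, there is a $t$ with
$$
\sum_ye^{iu_y(t)}\,\mathsf T_j\big(u_y(t)/(2\pi N)\big)=0,\qquad0\le j<r .
$$
These polynomials span all polynomials of degree less than $r$, which proves (13). ∎
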